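\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,tcolorbox}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Expc}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CR}{\textsf{CR}}
\newcommand{\GC}{\textsf{GC}}
\newcommand{\rCR}{r_{\mathsf{CR}}}
\newcommand{\TCR}{T_{\mathsf{CR}}}

\begin{document}
\title{Heaviest Sub-Trees Straggle: A Short Proof of the Optimality of CodedReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider gradient aggregation over a tree with $L$ layers of workers, in which
every parent has $n$ children and any $s$ of them may straggle. Reisizadeh, Prakash,
Pedarsani and Avestimehr showed that the minimum computation load is
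$1/\sum_{l=1}^{L}(n/(s+1))^l$, and that their CodedReduce (\CR) scheme attains it.
Their converse puts an optimal scheme in a normal form and then solves a recursion
over the layers. We replace it with one double count. A copy of a data point in
layer $l$ is given weight $(s+1)^{-l}$. Letting the $s$ heaviest sub-trees under each
parent straggle shows that the copies of any point weigh at least $1$ in total, and
summing over the points gives the bound. We also derive the known bounds on the
expected run-time of \CR\ from a deterministic inequality and a union bound.
\end{abstract}

\section{Introduction}

In synchronous distributed learning, a master node needs the sum of the gradients of
all the data points in every iteration, so a few slow workers, or stragglers, can
hold up the whole cluster. Gradient Coding (\GC)~\cite{tandon} protects against $s$
stragglers among $n$ workers by giving each worker a fraction $(s+1)/n$ of the data.
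It is easy to see why this load is optimal: a point with at most $s$ copies can be
lost, so every point has at least $s+1$ copies, and it remains to count them.

To relieve congestion at the master, Reisizadeh, Prakash, Pedarsani and
Avestimehr~\cite{tgc,cr} arranged the workers in a tree and applied \GC\ at every
parent. Their main result~\cite[Theorem~1]{cr} is that this scheme, CodedReduce
(\CR), has the least possible computation load on a regular tree. Here a plain count
of copies no longer suffices, because workers in all layers hold data, and the number
of copies that a point needs depends on where they are. The converse in~\cite{cr}
therefore tracks the set of distinct points stored in each sub-tree. It assumes that
an optimal scheme places each point in exactly $s+1$ of the master's sub-trees, uses
this to relate the set of a parent to those of its children, extends the relation to
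the lower layers, and unrolls the resulting recursion.

Tang, Li, Chen and Chen~\cite{tang} later bounded the load, again layer by layer, in
hierarchies where only the leaves hold data. Gholami, Jahani-Nezhad, Wan and
Caire~\cite{gholami} determined the communication--computation trade-off for
two-layer hierarchies of that kind. Neither result covers data held in several
layers. Variants of the tree scheme with non-uniform loads~\cite{nonuniform} and with
partial stragglers~\cite{partial} have also been proposed; we know these two works
only through~\cite{gholami}. The simplest proof of the theorem that we are aware of
is still the original one, which raises the following question.

\begin{tcolorbox}
\centering
\emph{Does the optimality of \CR, like that of \GC, follow from a single count of
copies?}
\end{tcolorbox}

It does, provided that the copies are weighted. The proof has two ingredients. First,
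a copy in layer $l$ counts as $(s+1)^{-l}$. Second, each data point is tested against
one straggling pattern, in which the $s$ heaviest sub-trees under every parent fail.
No normal form or recursion is needed, and the argument applies directly to every
robust scheme.

Both ingredients have classical precedents. The weights are those of Kraft's
inequality~\cite{kraft}. Playing greedily against exponential weights is the method
of Erd\H{o}s and Selfridge~\cite{es}. For $s=1$, our key step is the familiar fact
that sub-tree weight at least halves along a light edge~\cite{st}. Bounding a maximum
load by a weighted average is standard for quorum systems~\cite{nw}. Our contribution
is to apply these ideas to gradient aggregation. The scheme and its achievability
argument are due to~\cite{cr}, and we include them in compact form to make the proof
self-contained.

The second result of~\cite{cr} bounds the expected run-time of \CR. Its proof uses a
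latency theorem from~\cite{latency}, Bernstein's inequality for order statistics, and
conditioning on two events. We obtain it by noting that each layer adds exactly $n-s$
transmission times to both a lower and an upper bound on the completion time.

\section{Problem Setup and Background}

This section fixes the model and recalls \GC\ and \CR. Throughout, $0\le s<n$ and
$L\ge1$ are integers, $[n]=\{1,\dots,n\}$, and
\[
q=s+1,\qquad \rho=\frac{n}{s+1},\qquad \rCR=\frac{1}{\rho+\rho^2+\cdots+\rho^L}.
\]

\subsection{Problem Setting}

A data set $\cD$ has $d$ points, and each point $\bx$ has a gradient
$\bg_{\bx}\in\mathbb{R}^p$. The master wants $\bg=\sum_{\bx\in\cD}\bg_{\bx}$. It holds
no data and is the root, in layer $0$, of an \emph{$(n,L)$--regular tree}: every node
in layers $0,\dots,L-1$ has $n$ children. The other $N=n+\cdots+n^L$ nodes are the
workers. We write $|v|$ for the layer of node $v$. The \emph{sub-tree} of $v$ consists
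of $v$ and its descendants.

A scheme assigns a set $\cD(v)\subseteq\cD$ to each worker $v$, and its
\emph{computation load} is $r=\max_v|\cD(v)|/d$. A worker sends its parent a message,
which may be any function of its own points' gradients and of what it has received
from its children. We assume neither linearity nor a limit on message size.

A \emph{straggling pattern} marks at most $s$ children of each parent as stragglers,
and these send nothing. A scheme is \emph{robust} if the master recovers $\bg$ under
every pattern, whatever the values of the gradients. Call a worker \emph{connected} if
there is no straggler on its path to the master, itself included. The converse uses
only the following consequence of robustness:
\begin{equation}\label{eq:cover}
\text{under every pattern, every data point is held by a connected worker.}
\end{equation}
Indeed, if no connected worker holds $\bx$, then changing $\bg_{\bx}$ changes $\bg$
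but nothing that the master receives.

\subsection{Gradient Coding}

We allow data points to carry real coefficients, initially $1$. The gradient of a set
is then the corresponding linear combination of the gradients of its points. \GC\
splits such a set into $n$ overlapping \emph{shares} with two properties:
\begin{itemize}
\item[(G1)] each share contains a fraction $1/\rho$ of the points of the set;
\item[(G2)] the gradients of any $n-s$ shares determine the gradient of the set.
\end{itemize}
Any code with these properties will do, including the one from~\cite{tandon} used
in~\cite{cr}. For completeness, here is the polynomial construction
(see~\cite{yeabbe,jahani}). Cut the set into $n$ equal blocks, with gradients
$\bg_1,\dots,\bg_n$. Let $S_\kappa=\{\kappa,\dots,\kappa+s\}\subseteq[n]$, read
cyclically, and put
\[
f_\kappa(z)=\prod_{j\in[n]\setminus S_\kappa}\Big(1-\frac zj\Big),\qquad
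F(z)=\sum_{\kappa=1}^n f_\kappa(z)\,\bg_\kappa .
\]
Share $i$ consists of the $q$ blocks $\kappa$ with $i\in S_\kappa$, with their
coefficients multiplied by $f_\kappa(i)$. This gives (G1). The gradient of share $i$
is $F(i)$, the gradient of the set is $F(0)$, and $\deg F<n-s$. Interpolation gives
(G2).

\subsection{CodedReduce}

The \CR\ scheme of~\cite{cr} has two phases.

\textbf{Allocation:} The master splits $\cD$ among its children by \GC. Each worker
keeps any $\rCR d$ points of its share and, unless it is a leaf, splits the rest among
its children by \GC.

\textbf{Execution:} Each worker computes the gradient of the points that it kept. A
leaf uploads this vector. Any other worker waits for $n-s$ of its children, decodes by
(G2), adds its own vector, and uploads the sum. The master decodes in the same way.

As in~\cite{cr}, this description presupposes that all set and block sizes are
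integers. It suffices that $d$ be a multiple of $d_0=\sum_{l=1}^L n^lq^{L-l}$. The
converse holds for every $d$.

\section{Proposed Weighting Argument}

We now describe the weights and the straggling pattern, illustrate them on a small
tree, and state the results.

\subsection{Description of the Argument}

Fix a data point, and give weight $q^{-l}$ to each of its copies in layer $l$. Under
every parent, let the $s$ children with the heaviest sub-trees straggle. A surviving
child is then no heavier than $s$ of its siblings, so its sub-tree has at most a
fraction $1/q$ of the weight of its parent's sub-tree. After $l$ such steps, at most a
fraction $q^{-l}$ of the total weight is left. A copy in layer $l$ can therefore be
connected only if the total weight is at least $1$. For $L=1$, this is the usual
statement that a point needs $s+1$ copies.

\subsection{An Example}

\begin{example}
Take $n=3$, $L=2$ and $s=1$, and let $u_1,u_2,u_3$ be the children of the master.
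Copies weigh $1/2$ in the first layer and $1/4$ in the second. A point stored at $u_1$
and at one child of $u_2$ has weight $3/4$, and our pattern removes both copies.
Storing it also at a second child of $u_2$ raises the weight to $1$, and now some copy
is connected under every pattern. The $d$ points need a total weight of at least $d$,
while the workers can supply at most
\[
3\cdot\frac{rd}{2}+9\cdot\frac{rd}{4}=\frac{15}{4}\,rd .
\]
Hence $r\ge4/15$, which is the load of \CR\ on this tree.
\end{example}

\subsection{Theoretical Guarantees}

\textbf{Computation Load Optimality:} The following is~\cite[Theorem~1]{cr}, with both
its converse and its achievability part. It is proved in Appendix~\ref{app:load}.

\begin{theorem}\label{thm:load}
On the $(n,L)$--regular tree with up to $s$ stragglers under each parent, every robust
scheme has computation load
\[
r\ \ge\ \rCR=\frac{1}{\left(\frac{n}{s+1}\right)+\cdots+\left(\frac{n}{s+1}\right)^L}.
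\]
The \CR\ scheme is robust and has load exactly $\rCR$.
\end{theorem}

\begin{remark}
The recursion in~\cite{cr} does need its normal form, which is assumed there without a
detailed argument. It rests on~\cite[Claim~1]{cr}: if the sub-tree of a first-layer
worker stores $m$ distinct points, then the corresponding numbers for its children sum
to at least $q(m-rd)$. A robust scheme can violate this. In the tree of the example,
let each of $u_2$ and $u_3$ keep $2/5$ of $\cD$ and split the rest by \GC, and let the
children of $u_1$ hold disjoint thirds of $\cD$. This scheme is robust with $r=2/5$,
but at $u_1$ the inequality reads $d\ge 6d/5$. In the weighted count, superfluous
copies only add weight, so they never have to be removed.
\end{remark}

\begin{remark}
The converse uses regularity only to evaluate the final sum. On any rooted tree, let
each parent $u$ have more than $s_u$ children and tolerate $s_u$ stragglers. Let $w(v)$
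be the product of $1/(s_u+1)$ over the proper ancestors $u$ of $v$. With $w(v)$ in
place of $q^{-|v|}$, the same proof gives $\sum_v w(v)|\cD(v)|\ge d$. When only the
leaves hold data, this yields the bounds of~\cite[Theorem~1 and Corollary~2]{tang}.
\end{remark}

\textbf{Latency Performance:} We use the timing model of~\cite{cr}.

\textit{Computation Time Model:} All workers start at time $0$. Worker $v$ finishes its
local computation at time $t_0+X_v$, where the $X_v$ are independent exponential
variables with mean $\sigma$, and
\[
t_0=a\,\rCR d,\qquad \sigma=\rCR d/\mu
\]
for positive system constants $a$ and $\mu$. As in~\cite{cr}, the load $\rCR d$ enters
here as a real parameter.

\textit{Communication Time Model:} A parent receives one message at a time, and each
takes a constant time $t_c>0$. Its port does not idle while a message that it needs is
waiting, and decoding takes no time. A node is \emph{ready} once it has finished its
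local computation, if it has one, and has received $n-s$ messages, if it has children.
A worker can upload only when it is ready. The run-time $\TCR$ is the time at which the
master is ready.

In the next theorem, \eqref{eq:lower} and \eqref{eq:upper} are the bounds
of~\cite[Theorem~2]{cr}. The proof is in Appendix~\ref{app:time}.

\begin{theorem}\label{thm:time}
For all $n$, $s$ and $L$,
\begin{equation}\label{eq:finite}
0\ \le\ \Expc[\TCR]-t_0-L(n-s)t_c\ \le\ \sigma(1+\log N).
\end{equation}
Consequently, as $n\to\infty$ with $d$, $L$ and $\alpha=s/n\in(0,1)$ fixed,
\begin{align}
\Expc[\TCR]&\ge\sigma\log\frac1\alpha+t_0
 +\big(n(1-\alpha)-o(n)+L-1\big)(1-o(1))\,t_c+o(1),\label{eq:lower}\\
\Expc[\TCR]&\le\sigma\log\frac1\alpha+t_0+n(1-o(1))L\,t_c+o(1).\label{eq:upper}
\end{align}
\end{theorem}

\begin{remark}\label{rem:sharp}
Concentration of order statistics is unnecessary because the term
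$\sigma\log(1/\alpha)$ is bounded, and so lies within the error terms of
\eqref{eq:lower} and \eqref{eq:upper}. The proof in~\cite{cr} does pass through a finer
estimate than it states, namely
$\Expc[\TCR]\le\sigma\log(1/\alpha)+t_0+L(n-s)t_c+o(1)$. This too follows from a union
bound. Appendix~\ref{app:sharp}, which neither theorem depends on, shows that in the
same regime
\[
\Expc[\TCR]=t_0+L(n-s)t_c+O\Big(\frac{\log n}{n}\Big).
\]
\end{remark}

\section{Conclusion}

\CR\ is optimal on a tree for the same reason that \GC\ is optimal on a star: every
data point needs enough copies. The only change is that a copy loses a factor $s+1$ of
its value for each layer between it and the master. The weighted bound also holds on
irregular trees, and it would be interesting to know on which of them it is attained.

\appendices

\section{Proof of Theorem~\ref{thm:load}}\label{app:load}

\textbf{Achievability:} Put $m_l=\rCR d\,(1+\rho+\cdots+\rho^{L-l})$, so that
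\[
d=\rho\,m_1,\qquad m_l-\rCR d=\rho\,m_{l+1}\quad(1\le l<L),\qquad m_L=\rCR d .
\]
By (G1), every share in layer $l$ has $m_l$ points. Thus each worker can keep $\rCR d$
points, and nothing is left over at the leaves. (If $d_0$ divides $d$, then $q^L$
divides $\rCR d=q^Ld/d_0$, so the block sizes $m_l/q$ are integers.) By (G2) and
induction from the leaves, every non-straggling worker uploads the gradient of its
whole share. By (G2) again, the master recovers $\bg$.

\medskip
\textbf{Optimality:} Fix a robust scheme and a point $\bx$. Give each worker $v$ the
weight $q^{-|v|}$ if it holds $\bx$, and $0$ otherwise. Let $W(v)$ be the total weight
of the sub-tree of $v$, and let $W_{\bx}$ be that of the whole tree. Under every
parent, let the $s$ children with the largest $W$ straggle, breaking ties arbitrarily.

If $v$ is a non-straggling child of $u$, then $v$ and its $s$ straggling siblings have
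disjoint sub-trees, each of weight at least $W(v)$. Hence $W(v)\le W(u)/q$. By
\eqref{eq:cover}, some connected worker $v$ holds $\bx$. Applying the last inequality
along its path to the master gives
\[
q^{-|v|}\ \le\ W(v)\ \le\ q^{-|v|}\,W_{\bx},
\]
so $W_{\bx}\ge1$. Summing over $\bx$,
\[
d\ \le\ \sum_{\bx\in\cD}W_{\bx}\ =\ \sum_{v}\frac{|\cD(v)|}{q^{|v|}}
\ \le\ rd\sum_{l=1}^L\frac{n^l}{q^l}\ =\ \frac{rd}{\rCR}.
\]
Therefore $r\ge\rCR$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

Let $M=\max_vX_v$. All local computations end during $[t_0,t_0+M]$. If all the children
of a node become ready during $[t,t']$, then its $(n-s)$th reception ends during
$[t+(n-s)t_c,\;t'+(n-s)t_c]$. Applying this $L$ times, starting from the leaves, gives
\[
0\ \le\ \TCR-t_0-L(n-s)t_c\ \le\ M .
\]
By the union bound,
\begin{equation}\label{eq:max}
\Expc[M]\le\int_0^\infty\min\{1,Ne^{-t/\sigma}\}\,dt=\sigma(1+\log N),
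\end{equation}
which proves \eqref{eq:finite}.

In the asymptotic regime, $\sigma\le d/\mu$ is bounded. The left side of
\eqref{eq:finite} gives $\Expc[\TCR]\ge t_0+n(1-\alpha)t_c$. This is \eqref{eq:lower},
with the $o(1)$ terms equal to zero and the $o(n)$ term equal to the bounded quantity
$L-1+\sigma\log(1/\alpha)/t_c$. Next, $\sigma(1+\log N)=O(\log n)$ is at most $Lst_c$
for large $n$. The right side of \eqref{eq:finite} then gives
$\Expc[\TCR]\le t_0+nLt_c$, which implies \eqref{eq:upper}. \hfill$\square$

\section{Proof of Remark~\ref{rem:sharp}}\label{app:sharp}

For a parent $u$, let $X_{u,j}$ be the $j$th smallest value of $X_v$ among its
children, and put
\[
Z=\max_u\ \max_{1\le j\le n-s}\big(X_{u,j}-(j-1)t_c\big)\ \ge\ 0 .
\]
We claim that every node in layer $L-h$ has all the messages that it needs by time
$\tau_h=t_0+Z+h(n-s)t_c$. This is vacuous for $h=0$. If it holds for the children of
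$u$, then for each $j\le n-s$, at least $j$ of them are ready by time
$\tau_h+(j-1)t_c$. The port of $u$ does not idle, even while $u$ is computing, so by
induction on $j$ its $j$th reception ends by time $\tau_h+jt_c$. This proves the
claim, and hence $\TCR\le t_0+L(n-s)t_c+Z$.

If $X_{u,j}>y$ with $j\le n-s$, then some $n-j+1\ge q$ children of $u$ all have
$X_v>y$, and there are at most $n^{j-1}$ ways to choose them. For large $n$ we have
$qt_c\ge\sigma\log n$, and then, for all $t\ge0$,
\[
\Prob\big[X_{u,j}>t+(j-1)t_c\big]\le n^{j-1}e^{-q(t+(j-1)t_c)/\sigma}\le e^{-qt/\sigma}.
\]
There are at most $N$ pairs $(u,j)$. As in \eqref{eq:max}, it follows that
$\Expc[Z]\le\sigma(1+\log N)/q=O((\log n)/n)$. The matching lower bound is the left
side of \eqref{eq:finite}. \hfill$\square$

\end{document}
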